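\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\mathit{#1}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\COR}{\operatorname{COR}}
\newcommand{\Occ}{\operatorname{Occ}}
\newcommand{\init}{\mathrm{init}}

\begin{document}

\title{\bfseries Doubly Exponential Lower Bounds on Mathematical Programs for
Policy Synthesis for MDPs with LTL Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policies for Markov decision processes (MDPs) with probabilistic reachability
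constraints can be synthesized by one linear program of the size of the MDP. For LTL
constraints the known linear programs are built from automata and are doubly
exponential in the formulas. It has been asked how far towards PCTL* this approach
extends. We show that the growth is unavoidable for programs that describe exactly
which probability thresholds are achievable, when policy memory is not bounded a
priori. We construct MDPs of size $O(m+n)$ and two LTL formulas of length $O(n)$ whose
Pareto curve has at least $2^N$ vertices, where $N=m(2^{2^n}-1)$. Every linear program
for the achievable thresholds has at least $N$ inequalities, which matches the automata
construction. Semidefinite, mixed binary and polynomial programs need doubly
exponential size as well. These bounds use no complexity assumption and allow arbitrary
real coefficients. With one nested probability operator, a five-state MDP admits no
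finite program of these kinds. Finally, for MDPs of size $2^{O(n)}$ with signed
rewards, doubly exponential size is needed even for linear relaxations that approximate
the constrained optimum within a factor $2^{n/2}$.
\end{abstract}

\section{Introduction}
A Markov decision process (MDP) models an agent whose actions have random outcomes.
Policy synthesis asks for a way of choosing actions under which given requirements hold
with given probabilities. A standard method is to translate the problem into a
mathematical program and pass it to a solver. For reachability requirements, a linear
program with one variable per state-action pair is enough~\cite{Alt99,EKVY08}. For
requirements in LTL, the same program is applied to the product of the MDP with
deterministic automata~\cite{EKVY08}, and these can be doubly exponential in the
formulas.

Baumgartner, Thi\'ebaux and Trevizan~\cite{BTT17} proposed to do without automata.
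Their tableau calculus turns an MDP, a PCTL* formula and a given memory structure into
nonlinear programs.\footnote{Nothing here depends on that calculus. We note that its
forcing step needs a repair. For $\PP_{\ge1/2}\,\F\X b$ on a one-state MDP in which $b$
is false, the loop of the derivation contains an $\mathsf X$-successor 0-deadend. So no
probability is forced, and the equations admit the value~1.} They asked how far the
constraints can be taken from reachability towards PCTL* without leaving linear
programming, possibly with several linear programs in place of one. Both the method and
the question raise the possibility that the blow-up is an artefact of automata, which a
better encoding, or a more expressive kind of program, would remove. We show that,
without the memory bound, it belongs to the problem itself.

To make the question precise, we fix the MDP and the formulas and leave two probability
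thresholds free. A program \emph{describes} this instance if it is feasible for exactly
those thresholds that some policy meets. The linear programs of~\cite{EKVY08} are of
this kind. We put no condition on how the program is found, on what its other variables
mean, or on its coefficients. The worst-case number of inequalities of the smallest
linear program then turns out to be as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Constraints & Smallest linear program\\
\hline
two reachability constraints & $\Theta(|\calM|)$\\
two reachability constraints with step bound $T$, fixed MDP & $\Theta(T)$\\
two LTL constraints of length $n\le|\calM|$ & $|\calM|\cdot2^{2^{\Theta(n)}}$\\
two reachability constraints and a nested PCTL* constraint & none exists\\
\hline
\end{tabular}
\end{center}
The upper bounds are the known ones. Our main result is the lower bound in the third
row, together with its extension to semidefinite programs and to polynomial programs
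with disjunctions. It follows from a geometric statement: the Pareto curve of two LTL
formulas can have \emph{triply} exponentially many vertices. For instance, we obtain an
MDP with 59 states for which every linear program needs at least $2^{64}-1$
inequalities.

The construction has two parts. The first is an MDP with three states on which value
iteration, after normalization, is the tent map. Every step doubles the number of
Pareto vertices, and all of them lie on one parabola. The second is a clock. In each
round the policy writes down an $n$-bit number, and after it has stopped the MDP draws
a random challenge. A short LTL formula checks the numbers against the challenge, and
the only way to pass all challenges is to play exactly $2^{2^n}-1$ rounds. A program
that describes the resulting instance meets the parabola in triply exponentially many
isolated points, which a small program cannot do.

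These bounds concern exact descriptions, and the vertices are very close together. This
cannot be helped, since a convex subset of the unit square is approximated to any fixed
precision by a polygon of constant size. We therefore add a second, simpler lower bound
for programs that must serve all reward functions of an MDP. It needs an MDP of size
$2^{O(n)}$, but for linear programs it survives an approximation factor of $2^{n/2}$.

\subsection*{Related Work}
Synthesis for LTL on MDPs is 2EXPTIME-complete~\cite{CY95}. This excludes small programs
that can be both constructed and solved quickly. It says nothing about small programs
that are hard to find or have long coefficients. For nonlinear programs of exponential
size it only yields a statement conditional on $\mathrm{EXPSPACE}\ne\mathrm{2EXPTIME}$.
The doubly exponential lower bounds for deterministic automata~\cite{KV05,KR10} are
unconditional, but they concern one way of building a program. From these two papers we
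take the idea of comparing blocks of bits with a block that is revealed only at the end
of the word.

Etessami, Kwiatkowska, Vardi and Yannakakis~\cite[Theorem~2.1]{EKVY08} gave MDPs with
$m$ states and $m^{\Omega(\log m)}$ Pareto vertices for two reachability objectives. A
recent preprint~\cite{SLC26} proves an exponential lower bound on the straight line
complexity of the linear programs of discounted MDPs, also by alternating choices with
averages. We therefore claim no priority for exponential growth in the size of the MDP.
What we need in addition is that one fixed MDP produces this growth in the horizon.
Approximating a conic by repeated folding is due to Ben-Tal and Nemirovski~\cite{BN01},
and the tent map expansion of the parabola is used by Yarotsky~\cite{Yar17}. Simulating
arithmetic by value iteration appears in~\cite{BKNPS19}.

Measuring a problem by its smallest linear description goes back to
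Yannakakis~\cite{Yan91}. Counting faces~\cite{Goe15} and counting connected
components~\cite{BO83} are standard ways to derive lower bounds, and our result on
rewards is a reduction to known bounds for the correlation polytope~\cite{BM13,LRS15}.
We know of no earlier lower bound of this kind for temporal constraints on MDPs.
Synthesis for nested constraints is undecidable~\cite{BBFK06}, and convex sets with
infinitely many vertices occur in work on stochastic games~\cite{CFKSW13} and on PCTL
satisfiability~\cite{CK25}. Our nested example is in that spirit and completes the
table.

\section{Preliminaries}
An \emph{MDP} $\calM=(S,s_\init,A,P,L)$ has finitely many states, an initial state, a
nonempty finite set of enabled actions in each state, transition probabilities, and a
labelling of states with sets of atomic propositions. Its \emph{size} $|\calM|$ is the
number of enabled state-action pairs. A \emph{policy} $\pi$ maps each finite path to a
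distribution on the actions enabled in its last state. It induces a Markov chain on
paths, with probability measure $\Pr^\pi$ on runs.

\subsection{Policy Synthesis with Free Thresholds}
PCTL* formulas are evaluated in this Markov chain, as in~\cite{BTT17}. In particular,
$\PP_{\ge z}\,\psi$ holds after a path if the conditional probability that the
continuation satisfies $\psi$ is at least $z$. An \emph{LTL formula} is a path formula
without $\PP$. Its \emph{length} is its number of symbols, with each proposition counted
as one symbol. The formula $\mathsf F^{\le T}a$ says that $a$ holds after at most $T$
steps.

\begin{definition}[Achievable set]
Let $\phi(z_1,z_2)$ be a state formula in which two thresholds are variables. Its
\emph{achievable set} in $\calM$ consists of all $(z_1,z_2)\in[0,1]^2$ for which some
policy satisfies $\phi(z_1,z_2)$. The achievable set of two path formulas
$\psi_1,\psi_2$ is that of $\PP_{\ge z_1}\psi_1\land\PP_{\ge z_2}\psi_2$.
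\end{definition}

A \emph{Pareto vertex} of a set in $\R^2$ is a point that is the unique maximizer over
the set of $\lambda z_1+(1-\lambda)z_2$, for some $0<\lambda<1$. For path formulas
$\psi_1,\psi_2$ and $\lambda\in[0,1]$ we put
\[
\loss_\lambda(\pi)=\lambda\,{\Pr}^\pi(\neg\psi_1)+(1-\lambda)\,{\Pr}^\pi(\neg\psi_2).
\]

\subsection{Programs}
A \emph{program} $\Gamma(z,y)$ is a finite Boolean combination of constraints
$p(z,y)\bowtie0$, where $p$ is a polynomial with real coefficients and
${\bowtie}\in\{<,\le,=,\ge,>\}$. The variables $y$ are \emph{auxiliary}. The program
\emph{describes} the set $\{z\mid\exists y\;\Gamma(z,y)\}$. Its \emph{parameters}
$(k,s,d)$ are the number of auxiliary variables, the number of distinct polynomials, and
a bound $d\ge1$ on their degrees. Binary variables are expressed by $y^2-y=0$, and
divisions by additional variables. A nondeterministic choice between programs, as
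in~\cite{BTT17}, is a disjunction.

A \emph{linear program} is a conjunction of linear equations and non-strict linear
inequalities. A \emph{semidefinite program of order $r$} consists of linear equations
and one constraint $B(z,y)\succeq0$, where $B$ is a symmetric $r\times r$ matrix that
depends affinely on $(z,y)$. In both cases the numbers of variables and of equations are
unrestricted.

\subsection{Useful Facts}
The first fact gives the upper bounds in the table. It is not used in the proofs.

\begin{fact}[{\cite[Sections~3 and~5]{EKVY08}}]
The achievable set of two properties given by deterministic $\omega$-automata is
described by a linear program whose number of inequalities is linear in the size of the
product of the MDP with the automata.
\end{fact}

The automata have $O(1)$ states for $\F a$, they have $O(T)$ states for
$\mathsf F^{\le T}a$, and they have $2^{2^{O(n)}}$ states for LTL formulas of length
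$n$~\cite{EKS20}.

\begin{fact}[\cite{BPR05}]\label{fact:bpr}
Take $s\ge1$ real polynomials of degree at most $d\ge1$ in $k\ge1$ variables, and
partition $\R^k$ according to their signs. The total number of connected components of
the parts is at most $\sum_{j=0}^{k}\binom sj4^j\,d(2d-1)^{k-1}$, and hence at most
$(10sd)^k$.
\end{fact}

The \emph{correlation polytope} $\COR(q)$ is the convex hull of the vectors
$(b_ib_j)_{0\le i\le j<q}$ with $b\in\{0,1\}^q$. For a nonempty graph $H$ whose vertices
lie in $\{0,\dots,q-1\}$, let $R_H(x)$ be the sum of $x_{ii}$ over its vertices, minus
twice the sum of $x_{ij}$ over its non-adjacent pairs $i<j$. The maximum of $R_H$ on
$\COR(q)$ is the clique number $\omega(H)$~\cite{BFPS15}.

\begin{fact}[\cite{BM13,LRS15}]\label{fact:cor}
(a) A linear program that describes a superset of $\COR(q)$ on which
$R_H\le\sqrt q\cdot\omega(H)$ for all such $H$ has $2^{\Omega(\sqrt q)}$ inequalities.
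(b) A semidefinite program that describes $\COR(q)$ has order $2^{\Omega(q^{2/13})}$.
\end{fact}

\section{Lower Bounds}
\subsection{Introduction and Overview}
We collect the conclusions of our lower bounds in one notion.

\begin{definition}[Hard set]\label{def:hard}
A set $Z\subseteq\R^2$ is \emph{$N$-hard} if all of the following hold.
\begin{enumerate}
\item[(i)] $Z$ has at least $2^N$ Pareto vertices.
\item[(ii)] If $Z$ is the union of $J$ sets, each described by a linear program with at
most $s$ inequalities, then $s+\log_2J\ge N$.
\item[(iii)] If a program with parameters $(k,s,d)$ describes $Z$, then
$(k+1)\log_2(20(s+2)d)\ge N$.
\item[(iv)] If a semidefinite program of order $r$ describes $Z$, then
$(r^2+1)\log_2(20(r+2)r)\ge N$.
\end{enumerate}
\end{definition}

By (ii), a single linear program needs $N$ inequalities, and adding $b$ binary variables
saves at most $b$ of them. In (ii) and (iii) the number of alternatives enters only
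through its logarithm. Our results are the following; the proofs are in
Section~\ref{sec:proofs}.

\begin{theorem}[LTL constraints]\label{th:ltl}
Let $m,n\ge1$ and $N=m(2^{2^n}-1)$. There are an MDP $\calM_{m,n}$ of size $O(m+n)$,
with transition probabilities in $\{0,\frac14,\frac12,1\}$, and LTL formulas
$\psi_1,\psi_2$ of length $O(n)$, which depend only on $n$, such that the achievable set
of $\psi_1,\psi_2$ is $N$-hard.
\end{theorem}

Thus the automata construction is optimal in both of its factors, up to the constant in
the top exponent. Since a linear program with $s$ inequalities gives at most $2^s$
vertices, the triply exponential number of vertices is tight in the same sense. One
formula is enough if the program takes a transition probability as an input.

\begin{theorem}[One LTL constraint]\label{th:one}
Let $m,n,N$ be as above. There are an MDP of size $O(m+n)$ with one free branching
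probability $p$, and an LTL formula $\psi$ of length $O(n)$, such that the set
\[
\{(p,z)\in[0,1]^2\mid\text{some policy satisfies }\PP_{\ge z}\,\psi\}
\]
has property (iii) of Definition~\ref{def:hard}.
\end{theorem}

\begin{theorem}[Simpler constraints]\label{th:simple}
(a) For every $N\ge1$ there is an MDP of size $O(N)$ in which the achievable set of
$\F\n{goal}_1,\F\n{goal}_2$ is $N$-hard.
(b) There is an MDP with eight states in which, for every $T\ge2$, the achievable set of
$\mathsf F^{\le T}\n{goal}_1,\mathsf F^{\le T}\n{goal}_2$ is $(T-2)$-hard.
\end{theorem}

\begin{theorem}[Nested constraints]\label{th:nested}
There is an MDP with five states in which no program describes the achievable set of
\[
\PP_{\ge z_1}\F a\;\land\;\PP_{\ge z_2}\F\n{goal}\;\land\;
\PP_{\ge1}\G\bigl(\n{test}\to\PP_{\le1/2}(\X a\leftrightarrow\F\n{goal})\bigr).
\]
\end{theorem}

Theorems~\ref{th:ltl}--\ref{th:nested} remain true if only finite-memory policies are
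admitted, or only deterministic ones, provided the amount of memory is not bounded in
advance. Indeed, every policy that the proofs construct is deterministic and has finite
memory.

For the last result, call a state with several actions a \emph{decision state}, and
suppose that no run visits a decision state twice. The \emph{occupation vector} of a
policy lists, for each decision state and action, the probability of taking that action
there. A \emph{reward function} is a linear function of this vector. Let
$\Occ(\calM,\chi)$ be the set of occupation vectors of policies that satisfy
$\PP_{\ge1}\chi$.

\begin{theorem}[Rewards and approximation]\label{th:approx}
For every $n\ge1$ there are such an MDP $\calM$ of size $O(4^n)$ and an LTL formula
$\chi$ of length $O(n)$, with $\mathsf F$ as its only temporal operator, for which the
following hold.
\begin{enumerate}
\item[(a)] Suppose a linear program describes a superset of $\Occ(\calM,\chi)$.
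Suppose also that it overestimates the optimum by a factor of at most $2^{n/2}$ for
every reward function with coefficients in $\{-2,0,1\}$ and optimum at least $1$. Then
it has $2^{\Omega(2^{n/2})}$ inequalities.
\item[(b)] Every semidefinite program that describes $\Occ(\calM,\chi)$ has order
$2^{\Omega(2^{2n/13})}$.
\end{enumerate}
\end{theorem}

\subsection{The Folding MDP}\label{sec:fold}
The \emph{folding MDP} has the states $u,v,w$ and the following actions.
\begin{center}
\begin{tabular}{llccc}
\hline
State & Action & to $u$ & to $v$ & to $w$\\
\hline
$u$ & left & $1$ & $0$ & $0$\\
$u$ & right & $0$ & $1$ & $0$\\
$v$ & (only one) & $1/4$ & $1/4$ & $1/2$\\
$w$ & left & $1/2$ & $0$ & $1/2$\\
$w$ & right & $0$ & $1/2$ & $1/2$\\
\hline
\end{tabular}
\end{center}
It is started in $u$ or $v$, each with probability $1/2$, and run for a fixed number of
\emph{folding steps}. Only the final state matters. The \emph{goals of} $u$, $v$ and $w$
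are $\{\n{goal}_1\}$, $\{\n{goal}_2\}$ and $\{\n{goal}_1,\n{goal}_2\}$, respectively.
Missing $\n{goal}_1$ costs $\lambda$ and missing $\n{goal}_2$ costs $1-\lambda$. The
least expected cost $x_j(g)$ from state $g$ with $j$ steps to go is therefore given by
$x_0(u)=1-\lambda$, $x_0(v)=\lambda$, $x_0(w)=0$, and
\begin{equation}\label{eq:vi}
\begin{aligned}
x_{j+1}(u)&=\min(x_j(u),x_j(v)),\\
x_{j+1}(v)&=\tfrac14x_j(u)+\tfrac14x_j(v)+\tfrac12x_j(w),\\
x_{j+1}(w)&=\tfrac12\min(x_j(u),x_j(v))+\tfrac12x_j(w).
\end{aligned}
\end{equation}
All these values lie in $[0,1]$. Let $\ell_N(\lambda)=\frac12(x_N(u)+x_N(v))$, and let
$\tau(\rho)=2|\rho|-1$ be the tent map on $[-1,1]$. The recursion can be solved exactly.

\begin{lemma}\label{lem:fold}
For all $N\ge0$ and $\lambda\in[0,1]$,
\[
\ell_N(\lambda)=\lambda(1-\lambda)+4^{-N-1}\bigl(1+(\tau^N(2\lambda-1))^2\bigr).
\]
Moreover, $\tau^N(2\lambda-1)=0$ iff $\lambda$ belongs to
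$D_N=\{(2i+1)/2^{N+1}\mid0\le i<2^N\}$.
\end{lemma}

So $\ell_N$ lies above a parabola and touches it in exactly $2^N$ points. The next two
lemmas turn this into lower bounds.

\begin{lemma}\label{lem:count}
Let a program with parameters $(k,s,d)$ describe $Z\subseteq\R^2$, and let
$\gamma\colon\R\to\R^2$ be a polynomial map of degree at most two. Then
$\{t\in[0,1]\mid\gamma(t)\in Z\}$ has at most $(20(s+2)d)^{k+1}$ connected components.
\end{lemma}

\begin{lemma}\label{lem:hard}
Let an MDP and path formulas $\psi_1,\psi_2$ be given. Suppose there are $\alpha\ge0$
and $\eta>0$ with $\alpha+\eta\le1$ such that, for every $\lambda\in[0,1]$, the minimum
of $\loss_\lambda$ over all policies exists and equals $\alpha+\eta\,\ell_N(\lambda)$.
Then the achievable set of $\psi_1,\psi_2$ is $N$-hard.
\end{lemma}

\subsection{A Doubly Exponential Clock}\label{sec:clock}
It remains to enforce $N$ folding steps with a small MDP and short formulas. A run of
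$\calM_{m,n}$ consists of \emph{rounds}. In each round the policy performs $m$ folding
steps, writes an $n$-bit number, and decides whether to stop. If it stops, a uniformly
random $n$-bit \emph{challenge} is drawn. Numbers are written with the most significant
digit first. With $g$ ranging over $u,v,w$, the states are as follows.
\begin{itemize}
\item The initial state, which moves to $(u,0)$ or $(v,0)$ with probability $1/2$ each.
\item States $(g,i)$ for $0\le i\le m$. If $i<m$, the actions are those of $g$ in the
folding MDP, with a successor $g'$ replaced by $(g',i+1)$. The state $(g,m)$ is labelled
$\#$, and in it the policy chooses a successor $(g,1,0)$ or $(g,1,1)$.
\item Digit states $(g,i,\beta)$ for $1\le i\le n$ and $\beta\in\{0,1\}$. They are
labelled $a_i$, and also $b$ if $\beta=1$. If $i<n$, the policy chooses $(g,i+1,0)$ or
$(g,i+1,1)$. If $i=n$, it chooses $(g,0)$ or $(g,\n{end})$.
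\item States $(g,\n{end})$, labelled with $\n{stop}$ and the goals of $g$. They move to
$[1,0]$ or $[1,1]$ with probability $1/2$ each.
\item Challenge states $[i,\beta]$ for $1\le i\le n$, labelled $c_i$ if $\beta=1$. If
$i<n$, they move to $[i+1,0]$ or $[i+1,1]$ with probability $1/2$ each. If $i=n$, they
move to an absorbing sink.
\end{itemize}
There are no other labels. The following formulas compare a written number with the
challenge.
\begin{align*}
\n{dig}&=\textstyle\bigvee_ia_i&
\n{eq}&=\#\land\X(\n{agree}\U\neg\n{dig})\\
\n{key}&=\textstyle\bigvee_i(a_i\land\F c_i)&
\n{gt}&=\#\land\X(\n{agree}\U(b\land\neg\n{key}))\\
\n{agree}&=\n{dig}\land(b\leftrightarrow\n{key})&
\n{next}&=(\neg\n{gt})\U\n{eq}
\end{align*}
For $i=1,2$ we define
\begin{align*}
\n{clock}&=\n{next}\land\G(\n{gt}\to\X\n{next})\land\G(\n{eq}\to\X\neg\n{next}),\\
\psi_i&=\F\n{stop}\land\n{clock}\land\F(\n{goal}_i\lor c_1\lor\dots\lor c_n).
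\end{align*}
Each abbreviation is used a bounded number of times, so $\psi_i$ has length $O(n)$.

A finite sequence of numbers \emph{passes} $j$ if its entries that are at least $j$
alternate between $j$ and numbers above $j$, beginning and ending with $j$. In
particular, $j$ must occur.

\begin{lemma}\label{lem:ruler}
A run that stops satisfies $\n{clock}$ iff the sequence of written numbers passes the
challenge. Exactly one sequence over $\{0,\dots,2^n-1\}$ passes all challenges, and its
length is $2^{2^n}-1$.
\end{lemma}

We call this sequence the \emph{ruler sequence}. Any other sequence is rejected with
probability at least $2^{-n}$. The last conjunct of $\psi_i$ makes the goals matter only
if the challenge is $0$, which has probability exactly $2^{-n}$. Hence deviating from
the ruler sequence never pays.

\begin{lemma}\label{lem:loss}
In $\calM_{m,n}$ the minimum of $\loss_\lambda$ is $2^{-n}\ell_N(\lambda)$, where
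$N=m(2^{2^n}-1)$. It is attained by a deterministic finite-memory policy.
\end{lemma}

\subsection{Nested Constraints}\label{sec:nested}
The MDP for Theorem~\ref{th:nested} has the states $s_0,\dots,s_4$. The initial state
$s_0$ has two actions. The action \emph{finish} leads to the absorbing state $s_1$,
labelled $\n{goal}$. The action \emph{wait} leads, with probability $1/2$ each, to the
absorbing state $s_2$, labelled $a$, or to $s_3$, labelled $\n{test}$. From $s_3$ the
run moves to $s_0$ or $s_4$ with probability $1/2$ each. The state $s_4$ is labelled $a$
and moves to $s_0$.

Each wait multiplies the chance of still reaching the goal by $1/2$, and the chance of
having avoided $a$ by $1/4$. An unconstrained policy would finish as soon as it has seen
$a$. The nested constraint prevents it from gaining in this way, and so every waiting
time gives its own vertex.

\subsection{Rewards}\label{sec:rewards}
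For Theorem~\ref{th:approx} let $q=2^n$. The MDP has a decision state $s_{ij}$ for each
pair $0\le i\le j<q$, and these are visited in a fixed order. In $s_{ij}$ the policy
chooses $(\beta,\beta')\in\{0,1\}^2$. The run then passes through two states, private to
this choice, which \emph{announce} the value $\beta$ for $i$ and the value $\beta'$ for
$j$. A state that announces a value for $i$ is labelled $\n{zero}$ or $\n{one}$,
according to the value, and $a_l$ for each binary digit $l$ of $i$ that is set. After
the last pair, the run moves to one of $q$ absorbing states, uniformly at random. The
$i$-th of them is labelled $c_l$ for each digit $l$ of $i$ that is set. The formula is
\[
\chi=\neg\bigl(\F(\n{match}\land\n{zero})\land\F(\n{match}\land\n{one})\bigr),
\qquad\n{match}=\textstyle\bigwedge_{l=1}^n(a_l\leftrightarrow\F c_l).
\]

\section{Conclusions and Future Work}
We determined the worst-case size of exact linear programs for two reachability,
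step-bounded or LTL constraints, when policy memory is not bounded a priori. In each
case the product with an automaton is optimal up to the constants in the table. For LTL,
the size stays doubly exponential with nonlinear constraints or nondeterministic
branching. One nested constraint can put an instance outside the reach of every finite
program.

Several cases are not covered. Our bounds apply to one program that is correct for all
values of its inputs, and not to a procedure that inspects the digits of the thresholds
while it builds the program. They are worst-case bounds, and so they are compatible with
methods that explore little of the product on typical instances. They also leave open
the smallest size of programs for a memory structure that is given in advance.

The most interesting open question lies between Theorems~\ref{th:ltl}
and~\ref{th:approx}. Suppose the MDP has size polynomial in $n$, there are two
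thresholds, and an error of $2^{-2^n}$ is allowed. Must a linear program still be doubly
exponential? Counting vertices cannot show this, because a polygon with $2^{O(2^n)}$
vertices achieves that precision.

\section{Example}
Run the folding MDP for $N=2$ steps, and write distributions in the order $u,v,w$. The
initial distribution is $(\frac12,\frac12,0)$. Playing left in the first step gives
$(\frac58,\frac18,\frac14)$, and playing right gives $(\frac18,\frac58,\frac14)$. After
the second step we obtain the following.
\begin{center}
\begin{tabular}{lccc}
\hline
Actions & Final distribution & $(\Pr\n{goal}_1,\Pr\n{goal}_2)$ & Optimal for $\lambda=$\\
\hline
left, left & $(25,1,6)/32$ & $(31,7)/32$ & $7/8$\\
right, left & $(13,5,14)/32$ & $(27,19)/32$ & $5/8$\\
left, right & $(5,13,14)/32$ & $(19,27)/32$ & $3/8$\\
right, right & $(1,25,6)/32$ & $(7,31)/32$ & $1/8$\\
\hline
\end{tabular}
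\end{center}
These are the four Pareto vertices. They are the points
$(1-\frac1{64}-(1-t)^2,\,1-\frac1{64}-t^2)$ with $t\in D_2$.

For the clock, take $n=2$. The ruler sequence is
\[
0\;1\;0\;2\;0\;1\;0\;3\;0\;1\;0\;2\;0\;1\;0.
\]
The challenge $2$ sees only the entries $2\;3\;2$, and the challenge $1$ sees
$1\;2\;1\;3\;1\;2\;1$. The MDP $\calM_{1,2}$ thus has at least $2^{15}$ Pareto vertices.
In general $\calM_{1,n}$ has $8n+11$ states. For $n=6$ these are 59 states, and
$N=2^{64}-1$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Put
\[
\mu_j=\tfrac12(x_j(u)+x_j(v)),\qquad
\delta_j=\tfrac12(x_j(v)-x_j(u)),\qquad
e_j=\mu_j-x_j(w).
\]
Then $\mu_0=e_0=\frac12$ and $\delta_0=\lambda-\frac12$. Since
$\min(x_j(u),x_j(v))=\mu_j-|\delta_j|$, the equations~\eqref{eq:vi} read
\[
x_{j+1}(u)=\mu_j-|\delta_j|,\qquad
x_{j+1}(v)=\mu_j-\tfrac12e_j,\qquad
x_{j+1}(w)=\mu_j-\tfrac12|\delta_j|-\tfrac12e_j.
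\]
It follows that
\[
\mu_{j+1}=\mu_j-\tfrac12|\delta_j|-\tfrac14e_j,\qquad
\delta_{j+1}=\tfrac12|\delta_j|-\tfrac14e_j,\qquad
e_{j+1}=\tfrac14e_j.
\]
So $e_j=\frac12\,4^{-j}$, and the ratio $\rho_j=\delta_j/e_j$ satisfies
$\rho_0=2\lambda-1$ and $\rho_{j+1}=\tau(\rho_j)$. The quantity
$\mu_j-\frac12e_j(1+\rho_j^2)$ does not depend on $j$, because
\begin{align*}
\mu_{j+1}-\tfrac12e_{j+1}(1+\rho_{j+1}^2)
&=\mu_j-\tfrac12e_j|\rho_j|-\tfrac14e_j-\tfrac18e_j(2-4|\rho_j|+4\rho_j^2)\\
&=\mu_j-\tfrac12e_j(1+\rho_j^2).
\end{align*}
For $j=0$ it equals $\frac14(1-\rho_0^2)=\lambda(1-\lambda)$. Taking $j=N$ gives the
formula for $\ell_N=\mu_N$.

The preimages under $\tau$ of a point $y\in(-1,1)$ are $\pm(y+1)/2$. By induction on
$N$, the zeros of $\tau^N$ are the numbers $(2i+1)/2^N-1$ with $0\le i<2^N$. This is the
second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Substitute $\gamma(t)$ for $z$ and add the constraints $t\ge0$ and $1-t\ge0$. The result
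is a Boolean combination of sign conditions on at most $s+2$ polynomials of degree at
most $2d$ in the $k+1$ variables $(t,y)$. Its solution set is a union of parts as in
Fact~\ref{fact:bpr}. It therefore has at most $(20(s+2)d)^{k+1}$ connected components.
The set in the lemma is its projection to $t$, and a continuous image has no more
components.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $Z$ be the achievable set, let $\varepsilon=4^{-N-1}$, and define
\[
\gamma(t)=\bigl(1-\alpha-\eta(\varepsilon+(1-t)^2),\;\;
1-\alpha-\eta(\varepsilon+t^2)\bigr),\qquad
h(\lambda)=\alpha+\eta(\varepsilon+\lambda(1-\lambda)).
\]
Expanding shows that
\begin{equation}\label{eq:brier}
\lambda(1-\gamma_1(t))+(1-\lambda)(1-\gamma_2(t))=h(\lambda)+\eta(\lambda-t)^2.
\end{equation}
By the assumption and Lemma~\ref{lem:fold}, the minimum of $\loss_\lambda$ is at least
$h(\lambda)$, with equality iff $\lambda\in D_N$. We claim that
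\begin{equation}\label{eq:meet}
\{t\in[0,1]\mid\gamma(t)\in Z\}=D_N.
\end{equation}
If a policy $\pi$ meets the thresholds $\gamma(t)$, then \eqref{eq:brier} with
$\lambda=t$ gives $\loss_t(\pi)\le h(t)$. Hence $t\in D_N$.

Conversely, let $t\in D_N$ and let $\pi$ be any policy that minimizes $\loss_t$. The
function $\lambda\mapsto\loss_\lambda(\pi)-h(\lambda)$ is a quadratic polynomial with
leading coefficient $\eta$. It is nonnegative on $[0,1]$ and vanishes at the interior
point $t$, so it equals $\eta(\lambda-t)^2$. Comparing with \eqref{eq:brier} at
$\lambda=1$ and $\lambda=0$ shows that
$(\Pr^\pi(\psi_1),\Pr^\pi(\psi_2))=\gamma(t)$. This proves \eqref{eq:meet}. We now check
the four parts of Definition~\ref{def:hard}.

(i) Let $t\in D_N$. Every point of $Z$ is dominated by the probability vector of some
policy, and both weights $t$ and $1-t$ are positive. So a maximizer of
$tz_1+(1-t)z_2$ on $Z$ is the probability vector of a policy that minimizes $\loss_t$.
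We have just seen that this vector is $\gamma(t)$. These $2^N$ points are distinct.

(ii) Suppose a linear program with at most $s$ inequalities describes a subset of $Z$
that contains $\gamma(t)$, where $t\in D_N$. Its solutions with $z=\gamma(t)$ are
exactly those that maximize $tz_1+(1-t)z_2$. They form a nonempty face of its solution
polyhedron, and different $t$ give different faces. A nonempty face is determined by the
inequalities that are tight on it, so there are at most $2^s$ of them. Thus
$J\,2^s\ge2^N$.

(iii) This follows from \eqref{eq:meet} and Lemma~\ref{lem:count}.

(iv) For $t\in D_N$ both $\varepsilon+t^2$ and $\varepsilon+(1-t)^2$ are below $1$. As
$\alpha+\eta\le1$, both coordinates of $\gamma(t)$ are positive, and so $Z$ has nonempty
interior. The affine space defined by the equations of the semidefinite program
therefore projects onto the whole $z$-plane. We can parametrize it by $z$ and new
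auxiliary variables, which removes the equations. Next we drop auxiliary variables until
their coefficient matrices in $B$ are linearly independent. This does not change the
described set and leaves at most $r^2$ of them. A real symmetric matrix is positive
semidefinite iff the $r$ elementary symmetric functions of its eigenvalues are
nonnegative. These are polynomials of degree at most $r$ in its entries. Now apply (iii)
with $k\le r^2$, $s\le r$ and $d=r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ruler}]
Fix a run that stops, with challenge $j$. In a digit state at position $i$, the formula
$\n{key}$ holds iff digit $i$ of $j$ is $1$. So $\n{agree}$ holds exactly in the digit
states that agree with $j$. Each $\#$-state is followed by $n$ digit states and then by
a state in which $\n{dig}$ and $b$ are false. Hence $\n{eq}$ holds exactly in the
$\#$-states that precede the number $j$, and $\n{gt}$ holds exactly in those that
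precede a larger number.

Call a position marked if it satisfies $\n{eq}$ or $\n{gt}$. There are finitely many
marked positions. The formula $\n{next}$ says that the first marked position from now on
exists and satisfies $\n{eq}$. So $\n{clock}$ says that the first mark is $\n{eq}$, that
every $\n{gt}$ has $\n{eq}$ as its next mark, and that no $\n{eq}$ has $\n{eq}$ as its
next mark. This is the condition for passing $j$.

For the second claim, let $W_j$ be the subsequence of entries that are at least $j$.
Then $W_{2^n}$ is empty and $W_0$ is the whole sequence. Passing $j$ means that $W_j$
arises from $W_{j+1}$ by inserting one $j$ into each of its $|W_{j+1}|+1$ gaps. These
conditions define $W_0$ uniquely, and $|W_j|=2|W_{j+1}|+1$ gives $|W_0|=2^{2^n}-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Fix $\lambda$ and a policy $\pi$, and put $\eta=2^{-n}$. Define a random variable $Y$ as
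follows. If the run performs at least $N$ folding steps, then $Y=x_0(g)$, where $g$ is
the folding state after the $N$-th of them. Otherwise $Y=1$. We first show that
\begin{equation}\label{eq:Y}
\loss_\lambda(\pi)\ge\eta\,\mathbb E^\pi[Y].
\end{equation}
A run that never stops violates both formulas, so it contributes $1\ge\eta Y$. For the
other runs, condition on the path up to the state $(g,\n{end})$. This path determines
$Y$, and the challenge is uniform given the path. There are two cases.
\begin{itemize}
\item The written sequence is not the ruler sequence. By Lemma~\ref{lem:ruler}, some
challenge falsifies $\n{clock}$, and with it both formulas. The conditional loss is at
least $\eta\ge\eta Y$.
\item The written sequence is the ruler sequence. Then there were exactly $N$ folding
steps, and $\n{clock}$ holds for every challenge. So $\psi_i$ fails iff the challenge is
$0$ and $\n{goal}_i$ is not a goal of $g$. The conditional loss is
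$\eta\,x_0(g)=\eta Y$.
\end{itemize}
This proves \eqref{eq:Y}, with equality if $\pi$ always writes the ruler sequence and
then stops.

Next consider a path of positive probability that has performed $N-j$ folding steps, has
not stopped, and is in folding state $g$. We claim that the conditional expectation of
$Y$ is at least $x_j(g)$. For $j=0$ this holds by definition. For $j>0$, the run either
stops before the next folding step, and then $Y=1\ge x_j(g)$, or it takes a folding step
from $g$. In the latter case the claim follows from the induction hypothesis and
\eqref{eq:vi}. Taking $j=N$ gives $\mathbb E^\pi[Y]\ge\ell_N(\lambda)$.

Both inequalities are equalities for the policy that writes the ruler sequence, then
stops, and always chooses a folding action that attains the minimum in \eqref{eq:vi}.
This policy is deterministic and only has to count rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ltl}]
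The bounds on size, length and probabilities can be read off Section~\ref{sec:clock}. By
Lemma~\ref{lem:loss}, we may apply Lemma~\ref{lem:hard} with $\alpha=0$ and
$\eta=2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Modify $\calM_{m,n}$ so that the sink moves with probability $p$ to an absorbing state
labelled $\n{heads}$, and otherwise to an unlabelled absorbing state. Let
\[
\psi=(\F\n{heads}\land\psi_1)\lor(\neg\F\n{heads}\land\psi_2).
\]
Runs that do not stop violate $\psi$, $\psi_1$ and $\psi_2$. On the other runs, the new
coin is independent of the truth values of $\psi_1$ and $\psi_2$. Hence
$\Pr^\pi(\neg\psi)=\loss_p(\pi)$, and by Lemma~\ref{lem:loss} the maximal probability of
$\psi$ is $1-2^{-n}\ell_N(p)$. By Lemma~\ref{lem:fold}, for $t\in[0,1]$ the point
\[
\bigl(t,\;1-2^{-n}(4^{-N-1}+t(1-t))\bigr)
\]
belongs to the set in the theorem iff $t\in D_N$. Now apply Lemma~\ref{lem:count}.
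\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:simple}]
(a) Unroll the folding MDP for $N$ steps, preceded by an initial state that moves to $u$
or $v$ with probability $1/2$ each. Make the three final states absorbing, and label
them, and no others, with their goals. The minimum of $\loss_\lambda$ is
$\ell_N(\lambda)$. Apply Lemma~\ref{lem:hard} with $\alpha=0$ and $\eta=1$.

(b) Take the same initial state and unlabelled states $u,v,w$. Add absorbing states
$\bar u,\bar v,\bar w$, labelled with the goals of $u,v,w$, and an unlabelled absorbing
state $\bot$. Each folding action now leads to $\bar w$ with probability $1/2$, and
otherwise acts as before. Each $g\in\{u,v,w\}$ also has an action \emph{exit}, whose
successor distribution is $\frac12\bar w+\frac14\bot+\frac14\bar g$.

Let $y_j(g)$ be the least loss from $g$ with $j$ steps left, so that $y_0(g)=1$. For
$j\ge1$, exiting gives the loss $\frac14(1+x_0(g))$, which lies in
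$[\frac14,\frac12]$. For $j=1$ a folding action gives $\frac12$, so exiting is optimal.
For $j\ge2$ we have $y_{j-1}\le\frac12$, so a folding action gives at most $\frac14$ and
exiting can be ignored. The recursion \eqref{eq:vi} commutes with increasing affine
maps. By induction, therefore, $y_{j+1}(g)=2^{-j-2}(1+x_j(g))$ for all $j\ge0$.

Let $N=T-2$. After the initial step, $N+1$ steps are left. So the minimum of
$\loss_\lambda$ is $2^{-N-2}(1+\ell_N(\lambda))$. Apply Lemma~\ref{lem:hard} with
$\alpha=\eta=2^{-N-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nested}]
We use the MDP of Section~\ref{sec:nested}. Let $E=\{0\}\cup\{2^{-j}\mid j\ge0\}$. Let
$f\colon[0,1]\to[0,1]$ agree with $t\mapsto t^2$ on $E$ and be linear between
consecutive positive points of $E$. Then $f$ is increasing and convex, and
$f(t/2)=f(t)/4$. Also $f(t)\ge t^2$, with equality iff $t\in E$.

Let $\pi$ satisfy the nested conjunct. For a path $\sigma$ of positive probability that
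ends in $s_0$, let $y(\sigma)$ and $\nu(\sigma)$ be the conditional probabilities that
the continuation satisfies $\F\n{goal}$ and $\G\neg a$, respectively. We claim that
\begin{equation}\label{eq:nested}
f(y(\sigma))\le\nu(\sigma).
\end{equation}
Let $p$ be the probability of finishing after $\sigma$. If $p=1$, both sides equal $1$.
Otherwise $\sigma'=\sigma s_3s_0$ and $\sigma''=\sigma s_3s_4s_0$ have positive
probability. After $\sigma s_3$ the nested constraint says that
$\frac12y(\sigma'')+\frac12(1-y(\sigma'))\le\frac12$, that is,
$y(\sigma'')\le y(\sigma')$. Therefore
\[
y(\sigma)=p+(1-p)\frac{y(\sigma')+y(\sigma'')}4\le p+(1-p)\frac{y(\sigma')}2,
\qquad
\nu(\sigma)=p+(1-p)\frac{\nu(\sigma')}4.
\]
The properties of $f$ give
\[
f(y(\sigma))-\nu(\sigma)\le\tfrac14(1-p)\bigl(f(y(\sigma'))-\nu(\sigma')\bigr).
\]
The supremum $\Delta\le1$ of the left side over all $\sigma$ thus satisfies
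$\Delta\le\max(0,\Delta/4)$. Hence $\Delta\le0$, which is \eqref{eq:nested}.

Suppose that $(1-t^2,t)$ is achievable, where $t\in[0,1]$. Applying \eqref{eq:nested} to
the initial path gives $t^2\ge\nu\ge f(y)\ge f(t)$, and so $t\in E$. Conversely,
consider the policy that waits at the first $j$ visits to $s_0$ and then finishes. It
has $y(\sigma'')=y(\sigma')$ throughout, so it satisfies the nested conjunct, and it
achieves $(1-4^{-j},2^{-j})$. The set of $t\in[0,1]$ for which $(1-t^2,t)$ is achievable
therefore has infinitely many connected components. By Lemma~\ref{lem:count}, no program
describes the achievable set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
We use the MDP of Section~\ref{sec:rewards}, which has size $O(q^2)$. A run that ends in
the $i$-th absorbing state satisfies $\chi$ iff it has not announced both values for
$i$. Each $i$ is drawn with positive probability, independently of the announcements. So
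a policy satisfies $\PP_{\ge1}\chi$ iff its announcements almost surely agree with a
single vector $b\in\{0,1\}^q$.

Let $x_{ij}$ be the coordinate of the occupation vector for the action $(1,1)$ in
$s_{ij}$. For such a policy $x_{ij}=\mathbb E[b_ib_j]$. Conversely, every distribution
of $b$ is realized by a policy, which draws each value, when it is first needed,
conditionally on the values announced so far. Hence the projection of
$\Occ(\calM,\chi)$ to the coordinates $x_{ij}$ is $\COR(q)$.

Declaring all other coordinates auxiliary does not change the number of inequalities or
the order of a program. Each $R_H$ is a reward function with coefficients in
$\{-2,0,1\}$ and optimum $\omega(H)\ge1$. Both claims now follow from
Fact~\ref{fact:cor} with $q=2^n$.
\end{proof}

\end{document}
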